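# Zero-Inefficiency Stochastic Frontier Models with Varying Share and Scale: Identification and Estimation without Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tran and Tsionas (2016) let the share of fully efficient firms be an unknown function of covariates, but retain a linear frontier, normal noise and half-normal inefficiency. We remove these three restrictions. Inefficiency, when present, is an unknown scale function times a variable of unknown law with finite moments of all orders. Noise is a mean-zero variable of arbitrary law, independent of the covariates, plus a normal term with an unknown variance function. We use no symmetry, exclusion restriction or panel data.

Suppose that the unknown functions are continuous on a cube and that zero is in the support of inefficiency. If the scale is not constant, one cross section identifies the entire model, with exactly one exception: exponential inefficiency with a constant product of share and scale. If only the share varies, we find the sharp identified set.

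Suppose next that both vary, that the share stays away from zero and one, and that smoothness and tail conditions hold. The frontier can then be estimated at the rate of ordinary nonparametric regression, provided the inefficiency law meets an explicit condition, which the half-normal and truncated normal satisfy. Average inefficiency is root-$n$ estimable if, in addition, smoothness exceeds half the dimension. Under normal noise and half-normal inefficiency, the level of the share has no polynomial local minimax rate.

**Keywords:** Zero-inefficiency, Asymmetric noise, Nonparametric identification, Scaling property, Minimax rates.

## 1. Introduction

Since Aigner et al. (1977), cross-sectional frontier analysis has separated inefficiency from noise by their shapes. Noise is symmetric, usually normal, and inefficiency has a one-sided parametric law. Kumbhakar, Parmeter and Tsionas (2013) and Rho and Schmidt (2015) added a mass of fully efficient firms. Tran and Tsionas (2016, TT hereafter) let this mass be an unknown function of covariates. These models lean heavily on the assumed shapes, since the mass is inferred from departures from a normal–half-normal convolution.

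TT find that the share of efficient U.S. banks depends strongly on size. But size could also affect the frontier, the variance of the noise, or how inefficient the inefficient banks are. The noise could also be skewed. TT end by proposing to make the scale and the frontier nonparametric as well. We ask whether data can tell these explanations apart when neither distribution is known.

Earlier work relaxes some of the restrictions and keeps others.

- With an unknown inefficiency law, Hall and Simar (2002) require small noise. Goldenshluger and Tsybakov (2004) and Kneip et al. (2015) obtain logarithmic rates under normal noise. Florens et al. (2020) allow unknown but symmetric noise.
- Kumbhakar et al. (2007) and Simar et al. (2017) reach regression rates with a parametric family for inefficiency. Badunenko and Henderson (2024) allow asymmetric noise within a parametric family.
- Wang and Schmidt (2002) avoid distributional assumptions through a parametric scale function. Parmeter et al. (2017) estimate mean inefficiency nonparametrically, up to a constant, using excluded variables.
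- Ben-Moshe and Genesove (2026) assume, as we do, that zero is in the support of inefficiency. In the presence of noise they rely mainly on panel data, with a parametric fit or moment bounds.

In this paper the frontier, the share, the scale and the noise variance are unknown functions of the same covariates, and one covariate is enough. The two distributions are unknown. We maintain that covariates act on the positive part of inefficiency only through its scale, and on the noise only through the variance of a normal component.

Under continuity, moment and support conditions, Theorems 1 and 2 determine exactly when this model is identified, provided the law of inefficiency depends on the covariates at all. Theorems 3 and 4 add smoothness, tail and regularity conditions and require both share and scale to vary. They give the regression rate for the frontier, including its level. With enough smoothness they also give root-$n$ normal estimators of average inefficiency and of linear frontier coefficients. Theorem 5 supplies lower bounds. To our knowledge, no earlier cross-sectional result attains these rates with an unknown inefficiency law, an unrestricted smooth frontier and asymmetric noise.

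Several ingredients are borrowed. Schwarz and Van Bellegem (2010) use a support restriction to identify a normal variance. Henry et al. (2014) and Jochmans et al. (2017) study identification from varying mixture weights. Identification outside a small explicit family is in the spirit of Schennach and Hu (2013). Our root-$n$ estimator is a split-sample one-step correction, as in Schick (1986). The lower bounds use moment matching, as in Carpentier et al. (2021), and the sign ambiguity under singular information described by Rotnitzky et al. (2000). The main new steps are the solution of the functional equation behind Theorem 1 and the rigidity result in Lemma A.3.

Section 2 presents the model and its identification. Section 3 constructs the estimators, and Section 4 gives their asymptotic properties. Section 5 contains the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

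## 2. The Model

Consider the production model

$$
y_i=\begin{cases} m(z_i)+v_i+\sigma(z_i)w_i & \text{with probability } \pi(z_i),\\ m(z_i)+v_i+\sigma(z_i)w_i-h(z_i)\xi_i & \text{with probability } q(z_i)=1-\pi(z_i).\end{cases} \tag{1}
$$

The vector $z_i$ collects all covariates, inputs included. Inefficiency $u_i$ is zero in the first regime and $h(z_i)\xi_i$ in the second. We call $\pi$ the *share* and $h$ the *scale*. A cost frontier is obtained by changing the sign of $y$.

**Assumption 1:** The observations are i.i.d., and $z$ has support $\mathcal Z=[0,1]^d$, $d\ge1$. The variables $v,w,\xi$ are independent of each other and of the pair formed by $z$ and the regime. Further, $w\sim N(0,1)$, $v\sim F$ with $Ev=0$, and $\xi\sim G$ with $\xi>0$, $E\xi=1$ and all moments finite.

**Assumption 2:** The functions $m,\sigma,h,\pi$ are continuous, with $\min\sigma=0$, $h>0$ and $0\le\pi<1$. If $\pi$ vanishes somewhere, then zero is in the support of $G$.

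The conditions $E\xi=1$ and $\min\sigma=0$ are normalizations. The model contains the heteroskedastic normal–half-normal specification, and it allows $\pi\equiv0$. TT's model has $m$ linear, $h$ constant, $\sigma\equiv0$, $F$ normal and $G$ half-normal.

### Identification Issues

A *structure* is a list $S=(m,\sigma,h,\pi,F,G)$ satisfying Assumptions 1 and 2. Two structures are *equivalent* if they give the same conditional law of $y$ at every $z$. A structure is *identified* if no other structure is equivalent to it.

**Theorem 1:** *Let $S$ be a structure with $h$ not constant. Then $S$ is identified, unless $G$ is exponential and $\pi h$ is constant. In that case neither $m$ nor $\pi$ is identified.*

The competing structures need not have a varying scale or any efficient firms. Outside the exception, the population distribution therefore reveals whether efficient firms exist and what their share is at each $z$. The exception includes the classical exponential model with varying scale and $\pi\equiv0$.

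Now let $h$ be constant. Write $H$ for the law of $h\xi$, $\hat H(t)=Ee^{-th\xi}$ for its Laplace transform, and $F_1$ for the law of $v-h\xi$. Let $\Lambda\in(1,\infty]$ be the smallest constant with $F_1\le\Lambda F$ as measures, with $\Lambda=\infty$ if there is none. Call $H$ a *geometric sum with parameter* $c\in(0,1)$ if

$$H=\sum_{k\ge1}(1-c)c^{k-1}H_c^{*k}$$

for some law $H_c$ on $(0,\infty)$. Define

$$
\mathcal C=\Big[-\tfrac1{\Lambda-1},\,0\Big]\ \cup\ \{c\in(0,\min q): H\text{ is a geometric sum with parameter }c\}.
$$

**Theorem 2:** *Let $S$ be a structure with $h$ constant and $\pi$ not constant. Then $\mathcal C$ is an interval. The structures equivalent to $S$ are exactly those given, for $c\in\mathcal C$, by*

$$
\tilde m=m-ch,\qquad \tilde\pi=\frac{\pi}{1-c},\qquad \tilde h=(1-c)h,\qquad \tilde\sigma=\sigma,
$$

$$
\tilde v-ch\sim(1-c)F+cF_1,\qquad Ee^{-t\tilde h\tilde\xi}=\frac{\hat H(t)}{1-c+c\hat H(t)}.
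$$

*In particular, $S$ is identified if and only if $\Lambda=\infty$ and $H$ is not a geometric sum.*

The condition $\Lambda=\infty$ is the irreducibility condition of Blanchard et al. (2010). The second condition arises because the two regimes share the same noise.

Normal noise has $\Lambda=\infty$. Otherwise, integrating $e^{-ty}$ against $F_1\le\Lambda F$ would give $Ee^{th\xi}\le\Lambda$ for all $t>0$. A geometric sum has an infinite moment generating function at large arguments, so the half-normal is not one. Hence TT's model with a nonconstant share is identified within the whole nonparametric class. This fails if the noise is Laplace, since then $\Lambda<\infty$. It also fails if inefficiency is exponential, since that law is a geometric sum.

## 3. Estimation

### 3.1 A Minimum Distance Procedure

Fix $s>0$ and $L>2$. Let $\mathcal P=\mathcal P(s,L)$ be the set of structures such that:

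- $m,\sigma^2,h,\pi$ have Hölder norm of order $s$ at most $L$;
- $h\ge1/L$ and $1/L\le\pi\le1-1/L$;
- $Ee^{|v|/L}\le L$, $Ee^{\xi/L}\le L$, and $P(\xi<r)\le Lr^{1/L}$ for $0<r\le1$.

Give $\mathcal P$ the topology of uniform convergence for the four functions and weak convergence for $F$ and $G$. It is compact and metrizable, and all moments are continuous on it. Write $\mu_k^S(z)=E_S(y^k\mid z)$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm on $\mathcal Z$.

**Step 1:** Divide $\mathcal Z$ into $J^d$ equal cubes, with $J=\lceil n^{1/(2s+d)}\rceil$. Let $\mathcal V$ consist of the functions that are polynomials of degree less than $s$ on each cube. Let $\Omega$ be the event that $n^{-1}\sum_i f(z_i)^2\ge\|f\|_2^2/(2L)$ for all $f\in\mathcal V$. On $\Omega$, let $\hat\mu_k$ be the least squares fit of $y_i^k$ in $\mathcal V$. Off $\Omega$, put $\hat\mu_k=0$.

**Step 2:** From a fixed countable dense subset of $\mathcal P$, choose $\hat S$ to minimize, within $1/n$,

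$$
\sum_{k\ge1}(k!)^{-2}\|\hat\mu_k-\mu_k^S\|_2 .
$$

Every feature of $S$ is estimated by the same feature of $\hat S$.

### 3.2 Estimation of Average Inefficiency and Frontier Coefficients

Put $\gamma_k=E\xi^k/k!$ and $\Gamma_k=\gamma_k/\gamma_2^{k-1}$, so that $\Gamma_1=\Gamma_2=1$. Let $a=qh=E(u\mid z)$ and $\eta=\gamma_2h$, and let $\varsigma=Ev^2+\sigma^2$ be the noise variance. For small $t$,

$$
E(e^{-ty}\mid z)=\exp\Big\{-mt+\tfrac12\varsigma t^2+\sum_{k\ge3}\kappa_kt^k\Big\}\Big\{1+a\sum_{k\ge1}\Gamma_k\eta^{k-1}t^k\Big\}, \tag{2}
$$

where the constants $\kappa_k$ depend only on $F$. For $K\ge3$, set

$$\chi(z)=(m,\varsigma,a,\eta)'(z),\qquad \theta=(\kappa_k,\Gamma_k)_{3\le k\le K},\qquad \mathbf y=(y,\dots,y^K)'.$$

By (2), $E(\mathbf y\mid z)=\Psi(\chi(z),\theta)$ for a known polynomial map $\Psi$. Let $\mathbf A(z)$ and $\mathbf B(z)$ be its Jacobians in $\chi$ and $\theta$. Put $\mathbf Q=I-\mathbf A\mathbf A^+$, where $+$ denotes the Moore–Penrose inverse.

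**Step 3:** Run Steps 1 and 2 on the first $n_0=\lceil n/\log n\rceil$ observations. For each of the other $n_1=n-n_0$ observations, evaluate $\mathbf A_i,\mathbf B_i,\mathbf Q_i$ at $(\hat\chi(z_i),\hat\theta)$, and put $e_i=\mathbf y_i-\Psi(\hat\chi(z_i),\hat\theta)$. Compute

$$
\tau=\Big(\sum_i\mathbf B_i'\mathbf Q_i\mathbf B_i\Big)^{+}\sum_i\mathbf B_i'\mathbf Q_ie_i,\qquad \check\chi_i=\hat\chi(z_i)+\mathbf A_i^+(e_i-\mathbf B_i\tau).
$$

Average inefficiency $Eu$ is estimated by the mean of the components $\check a_i$. If $m(z)=x(z)'\beta$, then $\beta$ is estimated by regressing the components $\check m_i$ on $x(z_i)$.

## 4. Asymptotic Properties

Let $M(x)=Ee^{x\xi}$ and $r_n=n^{-s/(2s+d)}$.

**Assumption 3:** The covariates have a density between $1/L$ and $L$.

**Assumption 4:** The structure $S_0$ lies in $\mathcal P$, and neither $h$ nor $\pi$ is constant. The function $M$ is not rational, and there is no polynomial $P$ for which $xM'(x)-P(x)M(x)$ is constant.

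Every normal law truncated to $(0,\infty)$, including the half-normal, meets the condition on $M$. Here $M$ is entire and not a polynomial, so it is not rational. Integration by parts gives $M'=(b_0+b_1x)M+b_2$ with $b_2>0$. Thus $xM'-PM$ is a polynomial multiple of $M$ plus $b_2x$, which cannot be constant.

Gamma laws with non-integer shape also qualify, because $M$ is not rational and $xM'-PM$ is a nonzero rational multiple of $M$. The exponential and uniform laws do not qualify.

**Theorem 3:** *Under Assumptions 1–4, $S_0$ has a neighborhood $\mathcal N$ in $\mathcal P$ such that, for a constant $C$ and all $n$,*

$$
\sup_{S\in\mathcal N}E_S\|\hat f-f\|_2\le C\,n^{-s/(2s+d)}
$$

*for each of the following functions $f$:*

- *the frontier $m$;*
- *mean inefficiency $a$;*
- *the noise variance $\varsigma$;*
- *the relative scale $h/\int h$;*
- *the relative proportion of inefficient firms $q/\int q$.*

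*Moreover, under $S_0$, $\hat S\to S_0$ in probability. In particular, $\hat\pi$ is uniformly consistent.*

The effect of a covariate on how many firms are inefficient is thus separated, at the regression rate, from its effect on how inefficient they are. Share and scale need not vary independently. Both may be functions of one scalar.

**Theorem 4:** *Let Assumptions 1–4 hold with $s>d/2$, and let the data come from $S_0$. There is an integer $K_0$, depending on $S_0$, such that for each fixed $K\ge K_0$ and each bounded measurable $\phi:\mathcal Z\to\mathbb R^4$,*

$$
\frac1{n_1}\sum_i\phi(z_i)'\{\check\chi_i-\chi(z_i)\}=\frac1{n_1}\sum_i\ell(z_i)'\varepsilon_i+o_p(n^{-1/2}), \tag{3}
$$

*where $\varepsilon=\mathbf y-E(\mathbf y\mid z)$ and*

$$\ell'=\phi'\mathbf A^+-E(\phi'\mathbf A^+\mathbf B)\,\{E(\mathbf B'\mathbf Q\mathbf B)\}^{-1}\mathbf B'\mathbf Q .$$

*In particular, with $\phi=(0,0,1,0)'$,*

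$$
\sqrt n\Big(\frac1{n_1}\sum_i\check a_i-Eu\Big)\xrightarrow{D}N\big(0,\operatorname{Var}\{a(z)+\ell(z)'\varepsilon\}\big).
$$

*If $m=x(z)'\beta$, with $x(\cdot)$ known and bounded and $E(xx')$ nonsingular, then the estimator of $\beta$, intercept included, is $\sqrt n$-consistent and asymptotically normal.*

The case $s=2$, $d=1$ meets the smoothness condition.

## 5. Lower Bounds

Let $S_0\in\mathcal P(s,L_0)$ have $F=N(0,1)$ and $\sigma\equiv0$, and let $L$ be sufficiently large relative to $L_0$. For any neighborhood $\mathcal N$ of $S_0$ in $\mathcal P(s,L)$, define

$$\mathcal R_n(f)=\inf_{\bar f}\sup_{S\in\mathcal N}E_S\|\bar f-f\|_2,$$

where the infimum is over all estimators.

**Theorem 5:** *In this setting, under Assumptions 1–3:*

*(a) $\liminf_n\mathcal R_n(m)/r_n>0$.*

*(b) If $S_0$ has half-normal $G$, then $n^{\alpha}\mathcal R_n(\pi)\to\infty$ for every $\alpha>0$. If its share is also constant, then $n^{\alpha}\mathcal R_n(m)\to\infty$ for every $\alpha>0$.*

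*(c) If $S_0$ has exponential $G$, then $\liminf_n n^{1/6}\mathcal R_n(m)>0$.*

Part (a) shows that the frontier rate in Theorem 3 cannot be improved. By part (b), a varying scale, although it identifies the frontier, does not give a polynomial rate unless the share varies too. Part (b) also shows that TT's polynomial rate for the level of $\pi$ depends on knowing the inefficiency family. By part (c), some condition on $G$ is needed in Theorem 3 when $s>d/4$. All three bounds hold even if the noise law is known.

## 6. Concluding Remarks

Within model (1), variation in inefficiency across firms can do the work usually assigned to symmetry and parametric shapes. A varying scale gives identification, with one exception. A varying share then gives the frontier the regression rate, under the conditions of Theorem 3. Relative proportions of inefficient firms can be estimated at the same rate, while their level can be much harder to learn.

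The results have limits. Step 2 shows that the rate is attainable, but we have not studied its computation or finite-sample behavior. The constants and $K_0$ are not explicit. Assumption 4 may exclude more laws than necessary. Finally, heteroskedasticity enters only through a normal component, and a scale factor multiplying all of $v$ is not covered.

## Appendix A: Proofs of the Theorems

For $\operatorname{Re}t\ge0$, let

$$g(t)=Ee^{-t\xi},\qquad T_z(t)=E(e^{-tu}\mid z)=\pi(z)+q(z)g(h(z)t).$$

Tildes refer to a second structure. We use the following consequence of Schwarz reflection. A function that is holomorphic in the right half-plane, continuous on its closure and zero on a boundary segment vanishes identically. In particular, the real $x$ with $T_z(ix)\neq0$ are dense in $\mathbb R$.

**Lemma A.1:** *If $S$ and $\tilde S$ are equivalent, then $\tilde\sigma=\sigma$, and $R(t)=\tilde T_z(t)/T_z(t)$, $t\ge0$, does not depend on $z$. If $R\equiv1$, then $\tilde S=S$.*

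*Proof.* Divide the conditional characteristic function of $y$ at $z$ by that at $z'$. Near the origin, the characteristic function of $v$ is nonzero and cancels. Hence, for small imaginary $t$,

$$
e^{b_1t+b_2t^2/2}\,T_z(t)\tilde T_{z'}(t)=\tilde T_z(t)T_{z'}(t),
$$

where $b_1$ and $b_2$ are the increments of $m-\tilde m$ and $\sigma^2-\tilde\sigma^2$ from $z'$ to $z$. The identity extends to the right half-plane.

Zero is in the support of every inefficiency law involved. So the logarithm of each Laplace transform is $o(t)$ as $t\to+\infty$, and $b_1=b_2=0$. Since $\min\sigma=\min\tilde\sigma=0$, the first claims follow.

If $R\equiv1$, the conditional laws of $u$ agree, and so do $\pi$, $h$ and $G$. Conditional means then give $\tilde m=m$. Cancelling $T_z(ix)$ on a dense set gives $\tilde F=F$. $\square$

**Lemma A.2:** *Let $S$ and $\tilde S$ be equivalent, with $h$ not constant. There are constants $\lambda>0$ and $b$, and a set $\mathcal Z_1$ on which $h$ takes infinitely many values, such that $\tilde h=\lambda h+b$ on $\mathcal Z_1$. In particular, $\tilde h$ is not constant.*

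*Proof.* All moments of $\xi$ and $\tilde\xi$ are finite. So $R$ has an asymptotic expansion $1+\sum_{k\ge1}\rho_k(-t)^k$ as $t\downarrow0$. Comparing coefficients in $\tilde T_z=RT_z$ gives, for every $z$ and $k\ge1$,

$$
\tilde\gamma_k\tilde q\tilde h^k=q\big(\gamma_kh^k+\rho_1\gamma_{k-1}h^{k-1}+\dots+\rho_{k-1}\gamma_1h\big)+\rho_k. \tag{A.1}
$$

Take the Zariski closure in $\mathbb C^4$ of the points $(q,h,\tilde q,\tilde h)(z)$. It has finitely many irreducible components. One of them therefore contains such points for a set $\mathcal Z_1$ on which $h$ takes infinitely many values. Let $\mathbb K$ be the function field of this component. In $\mathbb K$ the four coordinates are nonzero, $h$ is nonconstant, and (A.1) holds.

Every nonconstant $f\in\mathbb K$ has a pole, meaning a discrete valuation $\nu$, trivial on $\mathbb C$, with $\nu(f)<0$. To obtain one, complete $f$ to a transcendence basis, take minus the degree in $f$, and extend this valuation to the finite extension $\mathbb K$.

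Suppose $\nu(h)<0$. For large $k$ we have $\nu(qh^{k-1})\le0$. The right side of (A.1) is then $\gamma_kqh^k(1+\epsilon_k)$, with $\nu(\epsilon_k)\ge-\nu(h)>0$. Dividing the equation for $k+1$ by the equation for $k$ gives

$$
\tilde h-\lambda_kh=\lambda_kh\,\frac{\epsilon_{k+1}-\epsilon_k}{1+\epsilon_k},\qquad \lambda_k=\frac{\gamma_{k+1}\tilde\gamma_k}{\gamma_k\tilde\gamma_{k+1}}>0 .
$$

Thus $\nu(\tilde h-\lambda_kh)\ge0$ for all large $k$. Two different values of $\lambda_k$ would imply $\nu(h)\ge0$. Since $h$ has a pole, the sequence $\lambda_k$ is eventually equal to a constant $\lambda$, which does not depend on $\nu$.

Suppose instead $\nu(h)\ge0$. The valuation of the right side of (A.1) is then bounded below uniformly in $k$, so $\nu(\tilde h)\ge0$.

In both cases $\nu(\tilde h-\lambda h)\ge0$. Having no pole, $\tilde h-\lambda h$ is constant. $\square$

**Proof of Theorem 1:** Let $\tilde S\ne S$ be equivalent to $S$. By Lemma A.1 and $R(0)=1$, $R$ is not constant. We show that $G=\tilde G$ is exponential, that $\tilde h=h$, and that $\pi h$ and $\tilde\pi h$ are constant.

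Letting $t\to\infty$ in $T_z\tilde T_{z'}=\tilde T_zT_{z'}$ gives $\pi(z)\tilde\pi(z')=\tilde\pi(z)\pi(z')$. Both scales are nonconstant by Lemma A.2, and the desired conclusion is symmetric in the two structures. After interchanging them if necessary, we may assume that $\tilde\pi=\omega\pi$ for a constant $\omega\ge0$.

*(i) Continuation in the scale.* On $\mathcal Z_1$, the equation $\tilde T_z=RT_z$ reads $\pi\,U(h,t)=V(h,t)$, where

$$
U=\omega\{1-\tilde g((\lambda h+b)t)\}-R(t)\{1-g(ht)\},\qquad V=R(t)g(ht)-\tilde g((\lambda h+b)t).
$$

For $t>0$, both functions are real analytic in $h$ on the half-line $I=\{h>0:\lambda h+b>0\}$. Choose $t_0>0$ with $R(t_0)\ne\omega$. The identity

$$V(h,t)U(h,t_0)=V(h,t_0)U(h,t)$$

holds at infinitely many points of a compact subset of $I$, and hence throughout $I$.

As $h\to\infty$, $U(h,t_0)\to\omega-R(t_0)\ne0$ and $V(h,t_0)\to0$. So $\Pi(h)=V(h,t_0)/U(h,t_0)$ is meromorphic on $I$ and tends to zero. It equals $\pi$ on $\mathcal Z_1$, apart from finitely many values of $h$. Moreover,

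$$
\Pi(h)U(h,t)=V(h,t)\quad\text{for all large }h\text{ and all }t>0. \tag{A.2}
$$

Put $t=x/h$ in (A.2) and let $h\to\infty$. This gives $g(x)=\tilde g(\lambda x)$. Both laws have mean one, so $\lambda=1$ and $\tilde g=g$.

Differentiating (A.2) at $t=0$ gives

$$\Pi(h)\{(\omega-1)h+\omega b\}=b-\rho_1 .$$

The case $\omega=1$, $b=0$ is impossible, since it gives $R\equiv1$. If $\omega=1$ and $b\ne0$, then $\Pi$ is constant and hence zero. Thus in every remaining case $\Pi(h)=c_1/(h+c_2)$ for some constants $c_1,c_2$. If $c_1=0$, then $\pi$ vanishes at a point of $\mathcal Z_1$.

*(ii) Two differential equations.* Fix $x>0$ and put $h=x/t$ in (A.2). For small $t>0$,

$$
\omega c_1t+\{x+(c_2-\omega c_1)t\}g(x+bt)=R(t)\big[c_1t+\{x+(c_2-c_1)t\}g(x)\big].
$$

The coefficients of $t$ and $t^2$ give

$$
bxg'=(1-\omega)c_1(1-g)-\rho_1xg, \tag{A.3}
$$

$$
\tfrac12b^2xg''+b(c_2-\omega c_1)g'=-\rho_1\{c_1+(c_2-c_1)g\}+\rho_2xg. \tag{A.4}
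$$

*(iii) The case $b\ne0$ is impossible.* Put $c_3=(1-\omega)c_1/b$ and $c_4=-\rho_1/b$. Then (A.3) becomes

$$g'=c_3/x+(c_4-c_3/x)g .$$

A rational solution has no nonzero pole, by comparison of pole orders. Also, $g$ is bounded near zero. A rational $g$ would therefore be a polynomial, contradicting $g(0)=1$ and $g(\infty)=0$. So $1$ and $g$ are linearly independent over the rational functions.

Use the last display to eliminate $g'$ and $g''$ from (A.4). The terms free of $g$ must balance:

$$
\tfrac12b^2\Big\{c_3c_4-\frac{c_3(1+c_3)}x\Big\}+\frac{b(c_2-\omega c_1)c_3}{x}=bc_1c_4 .
$$

The constant terms give $c_1c_4(1+\omega)=0$. Since $\omega\ge0$, there are two possibilities.

- If $c_4=0$, then $1-g$ is a multiple of $x^{-c_3}$. This contradicts the limits of $g$ at zero and infinity.
- If $c_1=0$, then $g(x)=e^{c_4x}$, so $\xi=1$ almost surely. As $\pi$ vanishes somewhere, this contradicts Assumption 2.

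*(iv) The case $b=0$.* Here $\omega\ne1$. Also $c_1\ne0$, since otherwise $\tilde T_z=T_z$ at a point of $\mathcal Z_1$. By (A.3), $1/g$ is affine. Hence $g(x)=1/(1+x)$, and $G=\tilde G$ is exponential.

It follows that $T_z(t)=(1+\pi ht)/(1+ht)$. Evaluating $R$ at a point of $\mathcal Z_1$ gives $R(t)=(1+\omega ct)/(1+ct)$ for a constant $c$ with $c\ne\omega c$. At every $z$, the equation $\tilde T_z=RT_z$ is now an equality of multisets:

$$
\{\tilde\pi\tilde h,\;h,\;c\}=\{\tilde h,\;\pi h,\;\omega c\}.
$$

Since $\pi<1$ and $\tilde\pi<1$, either $\tilde h=h$ or $(\tilde h,h)=(c,\omega c)$. The continuous function $\tilde h-h$ thus takes at most two values, and it vanishes on $\mathcal Z_1$. Hence $\tilde h\equiv h$. The multiset equality then forces $\pi h=c$, and so $\tilde\pi h=\omega c$.

*(v) The exception is not identified.* Let $G$ be exponential and $\pi h=c$. For any $c'\in(c,\min h)$,

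$$
T_z(t)=\frac{1+c't}{1+h(z)t}\cdot\frac{1+ct}{1+c't}.
$$

This is the exponential factorization used by Gaver and Lewis (1980). The second factor is the transform of a mixture of a mass at zero and an exponential law, and it does not depend on $z$. Move this component into the noise and recenter. The result is an equivalent structure with share $c'/h$ and frontier $m-(c'-c)$. $\square$

**Proof of Theorem 2:** Let $\tilde S$ be equivalent to $S$. By Lemma A.2 with the roles reversed, $\tilde h$ is constant. Put $W=1-\hat H$, and define $\tilde W$ in the same way. Then

$$1-\tilde q(z)\tilde W=R\{1-q(z)W\}.$$

Subtract this equation at two points with different $q$. We get $RW=\omega\tilde W$ for a constant $\omega>0$, and so $R(\infty)=\omega$. Substituting back gives $1/R=1-cW$, where $c=q-\tilde q/\omega$ must be constant. Letting $t\to\infty$ gives $1/\omega=1-c$. Therefore

$$
\tilde q=\frac{q-c}{1-c},\qquad \tilde W=\frac{(1-c)W}{1-cW},\qquad T_z=\tilde T_z\,(1-c+c\hat H). \tag{A.5}
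$$

In particular, $c<\min q$. The formulas for $\tilde\pi$, $\tilde h$ and the inefficiency law follow from (A.5), and conditional means give $\tilde m=m-ch$. The last identity in (A.5) extends to imaginary arguments. Cancelling $\tilde T_z(ix)$ on a dense set gives the stated noise law.

Conversely, for $c<\min q$ these formulas define an equivalent structure whenever both proposed laws are probability laws.

- For $c<0$, the inefficiency law is a geometric sum of copies of $H$, with parameter $|c|/(1+|c|)$. The noise measure is nonnegative exactly when $|c|F_1\le(1+|c|)F$, that is, when $|c|\le1/(\Lambda-1)$.
- For $c>0$, the noise law is a mixture. The inefficiency law $H_c$ must satisfy $\hat H=(1-c)\hat H_c/(1-c\hat H_c)$. This says that $H$ is a geometric sum with parameter $c$.

A geometric sum and its summand have the same lower endpoint, and one has all moments if the other does. So Assumptions 1 and 2 hold for $\tilde S$.

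Finally, (A.5) gives $1/\tilde W-1=(1/W-1)/(1-c)$. These transformations therefore compose by multiplying the factors $1-c$. A parameter in $(0,c)$ is reached by following $c$ with a negative parameter, which always gives a probability law. Hence a geometric sum with parameter $c$ is also one for every smaller parameter. This proves the last two claims, that $\mathcal C$ is an interval and that the stated criterion for identification holds. $\square$

The next lemma shows that finitely many moments identify $(\chi,\theta)$ to first order.

**Lemma A.3:** *Under Assumption 4, the following hold at $S_0$ for all large $K$.*

*(a) The matrix $\mathbf A(z)$ has rank four for every $z$.*

*(b) If $\mathbf A(z)\dot\chi(z)+\mathbf B(z)\dot\theta=0$ for all $z$, then $\dot\chi\equiv0$ and $\dot\theta=0$.*

*Proof.* Differentiate (2) in the direction $(\dot\chi,\dot\theta)$. Divide by $q$ and by the exponential factor, and put $t=x/h$. The linear equations in (b) say that

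$$
p_z(x)\{\psi+M(x)\}+\alpha_1\{M(x)-1\}+\alpha_2\,xM'(x)+N(x)=0 \tag{A.6}
$$

up to order $x^K$. Here $\psi=\pi/q>0$, $\alpha_2=\dot\eta/\eta$ and $\alpha_1=\dot a/a-\alpha_2$ are functions of $z$, and

$$
p_z(x)=\sum_{k\ge1}p_k(z)x^k=-\frac{\dot m}{h}x+\frac{\dot\varsigma}{2h^2}x^2+\sum_{k\ge3}\frac{\dot\kappa_k}{h^k}x^k,\qquad N(x)=\sum_{k\ge3}\frac{\dot\Gamma_k}{\Gamma_k}\gamma_kx^k .
$$

We use three facts. The series $N$ does not depend on $z$. The function $M$ is analytic on a neighborhood of $(-\infty,0]$, and $M(x)$ and $xM'(x)$ tend to zero as $x\to-\infty$. If $p_z=0$, the coefficients of $x$ and $x^2$ in (A.6) give $\alpha_1+\alpha_2=\alpha_1+2\alpha_2=0$, and hence $\dot\chi(z)=0$.

*(i) Proof of (a).* Fix $z$, set $\dot\theta=0$, and suppose that (A.6) holds to all orders. It then holds for all $x\le0$. Letting $x\to-\infty$ shows that the quadratic $p_z$ is bounded, and hence zero. So $\dot\chi(z)=0$, and $\mathbf A(z)$ has rank four for large $K$. The sets of $z$ with rank four are open, increase with $K$, and cover $\mathcal Z$. Compactness gives (a).

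*(ii) For large $K$, $\dot\chi\equiv0$ implies $\dot\theta=0$.* Otherwise, let $k$ be the first index with $(\dot\kappa_k,\dot\Gamma_k)\neq0$. The equation of order $k$ is

$$\dot\kappa_k+\dot\Gamma_ka\eta^{k-1}=0 .$$

So $\dot\kappa_k\ne0$ and $a\eta^{k-1}$ is constant. Since $\eta$ is not constant, this can happen for at most one $k$, and we take $K$ larger than it. The next equation is

$$\dot\kappa_{k+1}+\dot\kappa_ka+\dot\Gamma_{k+1}a\eta^k=0 .$$

This is a nontrivial linear relation among $1$, $\eta^{1-k}$ and $\eta$. It is impossible because $\eta$ ranges over an interval.

*(iii) Reduction to a solution of all orders.* Let $\mathcal S_K$ be the space of functions $\dot\chi$ that solve the first $K$ equations for some $\dot\theta$. By (a), these spaces are finite-dimensional for large $K$. They decrease with $K$, so they stabilize.

Take $\dot\chi$ in the stable space. By (ii), the associated vectors $\dot\theta$ are unique, and hence compatible as $K$ grows. Thus (A.6) holds as an identity of formal power series. It remains to prove that $p_z=0$ for all $z$.

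*(iv) Only finitely many $\dot\kappa_k$ are nonzero.* Put $r=1/h$. For $k\ge3$, the coefficient of $x^k$ in (A.6) shows that

$$
E_k=\dot\kappa_k\frac{r^k}{q}+\sum_{j=3}^{k-1}\gamma_{k-j}\dot\kappa_jr^j
$$

lies in the span of the five functions $1,p_1,p_2,\alpha_1,\alpha_2$.

Suppose that infinitely many $\dot\kappa_k$ are nonzero. A linear relation among six of the corresponding $E_k$ shows that $1/q=f(r)$ for a rational function $f$, apart from finitely many values of $r$. Since $r$ takes infinitely many values, the $E_k$, viewed as rational functions of $r$, span a space of dimension at most five. Their orders of growth at infinity are therefore bounded uniformly in $k$.

Expand $f(r)=\sum_lf_lr^{-l}$ at infinity. For fixed $l$ and all large $k$, the coefficient of $r^{k-l}$ in $E_k$ vanishes. This gives $f_l=0$ for $l\le0$, and

$$
f_l\dot\kappa_k+\gamma_l\dot\kappa_{k-l}=0\qquad(l\ge1,\ k\text{ large}).
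$$

For $l=1$ we get $\dot\kappa_{k-1}=-f_1\dot\kappa_k$. Hence $f_1\ne0$, and then $f_l=-\gamma_l(-f_1)^l$ for all $l\ge1$. It follows that $M(-f_1/r)=1-f(r)$. So $M$ is rational, contrary to Assumption 4. Each $p_z$ is therefore a polynomial.

*(v) Conclusion.* Let $\Delta$ denote the difference between any two values of $z$. By (A.6),

$$
(\Delta p+\Delta\alpha_1)M+\Delta\alpha_2\,xM'+\Delta(\psi p)-\Delta\alpha_1=0. \tag{A.7}
$$

This holds for all $x\le0$, by analyticity.

Suppose that $\alpha_2$ is not constant. Then $xM'=PM+Q$ for polynomials $P=\sum_j P_jx^j$ and $Q=\sum_j Q_jx^j$. By Assumption 4, $Q$ is not constant. Letting $x\to-\infty$ shows that $j_0=\deg P$ exceeds $\deg Q$. Since $M$ is not rational, (A.7) implies, for each $j\ge1$, that

$$
p_j+P_j\alpha_2\quad\text{and}\quad\psi p_j+Q_j\alpha_2\quad\text{are constant in }z. \tag{A.8}
$$

For $j=j_0$, this says that $p_{j_0}$ is nonconstant while $\psi p_{j_0}$ is constant. Hence $\alpha_2$ is a nonconstant affine function of $1/\psi$.

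The first part of (A.8) now makes every $\psi p_j$ affine in $\psi$. The second part then makes $Q_j/\psi$ affine in $\psi$. As $\psi$ ranges over an interval, $Q_j=0$ for all $j\ge1$. This contradicts the fact that $Q$ is not constant.

So $\alpha_2$ is constant. Since $M$ is not rational and $p_z(0)=0$, (A.7) gives $\Delta\alpha_1=0$, $\Delta p=0$ and $\Delta(\psi p)=0$. Because $\psi$ is not constant, $p_z=0$ for all $z$. $\square$

**Proof of Theorem 3:** Define

$$\mathcal D(S,\tilde S)=\sum_{k\ge1}(k!)^{-2}\|\mu_k^S-\mu_k^{\tilde S}\|_2 .$$

*(i) Estimation error.* For complex $|t|\le1/(2L^2)$, $E(e^{ty}\mid z)$ is a smooth function of $(m,\sigma^2,h,\pi)(z)$. Its derivatives of each order are bounded uniformly over $\mathcal P$. By Cauchy's formula, the Hölder norm of $\mu_k^S$ and the conditional standard deviation of $y^k$ are at most $C^kk!$. In particular, $\mathcal D$ is continuous on $\mathcal P\times\mathcal P$.

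Bernstein's inequality, applied to the entries of the Gram matrix of each cube, gives $P(\Omega^c)\le CJ^d\exp(-cn/J^d)$.

Let $\bar\mu_k\in\mathcal V$ be the piecewise Taylor approximation to $\mu^S_k$. Its uniform error is at most $C^kk!J^{-s}$. Least squares is an orthogonal projection of rank at most $CJ^d$. On $\Omega$, conditionally on the covariates, we therefore have

$$
E\|\hat\mu_k-\bar\mu_k\|_2^2\le 2L\,E\,\frac1n\sum_i(\hat\mu_k-\bar\mu_k)^2(z_i)\le (C^kk!)^2\Big(J^{-2s}+\frac{J^d}n\Big),
$$

after enlarging $C$. Hence $E\|\hat\mu_k-\mu^S_k\|_2\le C^kk!\,r_n$. Step 2 and the triangle inequality give

$$
\sup_{S\in\mathcal P}E_S\mathcal D(\hat S,S)\le Cr_n. \tag{A.9}
$$

*(ii) The linearized map is bounded below.* Fix $K$ as in Lemma A.3. By part (a) of the lemma, $\mathbf A^+$ and $\mathbf Q$ are continuous in $z$. By part (b), $\mathbf Q\mathbf B\dot\theta\equiv0$ implies $\dot\theta=0$. Thus

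$$|\dot\theta|\le C\|\mathbf Q\mathbf B\dot\theta\|_2\le C\|\mathbf A\dot\chi+\mathbf B\dot\theta\|_2 .$$

Applying $\mathbf A^+$ to bound $\dot\chi$, we obtain, for all $\dot\chi\in L^2$ and all $\dot\theta$,

$$
\|\dot\chi\|_2+|\dot\theta|\le C\|\mathbf A\dot\chi+\mathbf B\dot\theta\|_2. \tag{A.10}
$$

*(iii) Stability.* We claim that, for some neighborhood $\mathcal N$ of $S_0$,

$$
\|\tilde\chi-\chi\|_2+|\tilde\theta-\theta|\le C\,\mathcal D(S,\tilde S)\qquad\text{for all }S\in\mathcal N,\ \tilde S\in\mathcal P. \tag{A.11}
$$

If not, there are $S_j\to S_0$ and $\tilde S_j\in\mathcal P$ for which the left side exceeds $j\mathcal D(S_j,\tilde S_j)$. The left side is bounded, so $\mathcal D(S_j,\tilde S_j)\to0$.

Any limit point of $\tilde S_j$ then has the same conditional moments as $S_0$. Exponential moments are finite, so it is equivalent to $S_0$. By Theorem 1 it equals $S_0$, because an exponential $G$ would have rational $M$. Hence $\tilde S_j\to S_0$.

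Put $\dot\chi_j=\tilde\chi_j-\chi_j$ and $\dot\theta_j=\tilde\theta_j-\theta_j$. Uniformly in $z$,

$$
\Psi(\tilde\chi_j,\tilde\theta_j)-\Psi(\chi_j,\theta_j)=\mathbf A\dot\chi_j+\mathbf B\dot\theta_j+o(1)\big(|\dot\chi_j(z)|+|\dot\theta_j|\big).
$$

The $L^2$ norm of the left side is at most $C\mathcal D(S_j,\tilde S_j)$. With (A.10), this gives a contradiction for large $j$ and proves (A.11).

Combining (A.9) and (A.11) gives the rate for $m,\varsigma,a$ and $\eta$. The functions $a$ and $\eta$ are bounded above and away from zero on $\mathcal P$. The two remaining rates follow from

$$h\Big/\!\int h=\eta\Big/\!\int\eta,\qquad q\Big/\!\int q=(a/\eta)\Big/\!\int(a/\eta).$$

Finally, $\mathcal D(\cdot,S_0)$ is continuous on the compact set $\mathcal P$ and vanishes only at $S_0$. So (A.9) implies consistency. $\square$

**Proof of Theorem 4:** Take $K_0$ from Lemma A.3. Then $E(\mathbf B'\mathbf Q\mathbf B)$ is nonsingular. By Theorem 3 and (A.11), $\hat\chi$ is uniformly consistent, and

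$$\|\hat\chi-\chi\|_2+|\hat\theta-\theta|=O_p(r_{n_0}).$$

A Taylor expansion gives

$$
e_i=\varepsilon_i+\mathbf A_i(\chi-\hat\chi)(z_i)+\mathbf B_i(\theta-\hat\theta)+\varrho_i,\qquad |\varrho_i|\le C\{|(\hat\chi-\chi)(z_i)|^2+|\hat\theta-\theta|^2\}.
$$

With probability tending to one, every $\mathbf A_i$ has rank four and $\sum_i\mathbf B_i'\mathbf Q_i\mathbf B_i$ is nonsingular. On this event, Step 3 removes the two linear terms exactly. The left side of (3) then equals

$$\frac1{n_1}\sum_i\hat\ell_i'(\varepsilon_i+\varrho_i),$$

where $\hat\ell_i$ is $\ell(z_i)$ with estimated Jacobians and with sample means in place of expectations.

We have $\max_i|\hat\ell_i-\ell(z_i)|=o_p(1)$. Each $\hat\ell_i$ depends only on the first subsample and the covariates. Given these, the $\varepsilon_i$ are independent and centered, with bounded variances. Replacing $\hat\ell_i'\varepsilon_i$ by $\ell(z_i)'\varepsilon_i$ therefore changes the average by $o_p(n^{-1/2})$.

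The terms $\varrho_i$ contribute $O_p(r_{n_0}^2)$, which is $o_p(n^{-1/2})$ because $s>d/2$. This proves (3). The other statements follow from the central limit theorem and the identity

$$\hat\beta-\beta=\Big(\sum_ix_ix_i'\Big)^{-1}\sum_ix_i\{\check m_i-m(z_i)\},\qquad x_i=x(z_i).\qquad\square$$

**Proof of Theorem 5:**

*(a)* Vary only $m$, over a small Hölder ball around its value at $S_0$, and reveal each $u_i$. The result is a regression model with standard normal errors. Its minimax $L^2$ risk over such a ball is at least a constant times $r_n$ (Stone, 1982).

For (b) and (c) we use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of one observation have $\chi^2$ divergence $O(1/n)$, the minimax risk is at least a constant times the distance between their targets.

We also use a representation on polynomials of degree at most $k$. Any linear functional $\mathcal L$ on this space can be written as $\mathcal LP=\int_0^\delta P\zeta$, where $\zeta$ is supported on $[0,\delta]$ and

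$$
\sup|\zeta|\le C_k\delta^{-1}\max_{j\le k}|\mathcal L\{(\cdot/\delta)^j\}|.
$$

This follows by inverting the Gram matrix of the monomials on $[0,1]$ and rescaling.

Below, $\delta\to0$ and $|\epsilon|=c_k\delta^2$. The constant $c_k$ is chosen so small that each density perturbation is at most half the density of $G$. The perturbed $\xi$ has mean tending to one, and we restore $E\xi=1$ by rescaling $h$. The resulting structures lie in $\mathcal P(s,L)$ and converge to $S_0$.

*(b)* For the share, take $\mathcal LP=\epsilon P(0)$. Replace $G$ by $(G-\zeta)/(1-\epsilon)$ and $q$ by $(1-\epsilon)q$. With $m$ and $h$ denoting the functions of $S_0$, the conditional law of $(m+v-y)/h$ changes by $q(\epsilon\boldsymbol\delta_0-\zeta)$. Here $\boldsymbol\delta_x$ is the unit mass at $x$.

For the frontier with $\pi$ constant, take $\mathcal LP=P(0)-P(-\epsilon)$. Replace $m$ by $m+\epsilon h$, and let $\xi-\epsilon$ have law $G+(\pi/q)\zeta$. The same conditional law now changes by $\pi(\boldsymbol\delta_{-\epsilon}-\boldsymbol\delta_0+\zeta)$.

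In both cases the change has bounded total variation, is supported on $[-\delta,\delta]$, and annihilates polynomials of degree at most $k$. Let $\varphi$ be the standard normal density. By Taylor's theorem, the conditional density of $y$ changes by at most

$$C_k\delta^{k+1}\sup_{|r|\le1}|\varphi^{(k+1)}(y-m+r)| .$$

The original density is at least $\pi\varphi(y-m)$, so the $\chi^2$ divergence is $O(\delta^{2k+2})$. Take $\delta=n^{-1/(2k+2)}$. The targets then differ by a positive multiple of $n^{-1/(k+1)}$. Since $k$ is arbitrary, (b) follows.

*(c)* Take $k=4$ and $\mathcal LP=-P'(0)$. For $\epsilon$ of either sign, use the frontier $m-\epsilon hq/\pi$, the share $\pi_\epsilon=\pi+\epsilon q^2/\pi$, and the law $G+\epsilon\zeta$.

Let $\varphi_z$ be the density of $v/h(z)$, and put $f_z=\varphi_z*G$. Since $G$ is exponential, $f_z'=\varphi_z-f_z$. Also $\varphi_z*\zeta=\varphi_z'+O(\delta^4)$. Up to $O(|\epsilon|^3)$, the conditional density of $(m-y)/h$ at $r$ is therefore

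$$
\big[\pi_\epsilon\varphi_z+(1-\pi_\epsilon)(f_z+\epsilon\varphi_z')\big](r-\epsilon q/\pi).
$$

Its derivative in $\epsilon$ at zero is

$$
\frac{q^2}{\pi}(\varphi_z-f_z)+q\varphi_z'-\frac q\pi\big\{\pi\varphi_z'+q(\varphi_z-f_z)\big\}=0 .
$$

The second-order terms at $\epsilon$ and $-\epsilon$ coincide. All remainders involve only $f_z$, $\varphi_z$ and derivatives of $\varphi_z$, at arguments within distance one of $r$. Moreover, $f_z(r)\asymp e^{-r}$ for $r\ge-1$, and $f_z(r)\le\varphi_z(r)$ for $r\le0$.

Uniformly in $z$, the exact densities at $\pm\epsilon$ thus differ by at most

$$C|\epsilon|^3\{e^{-r}1_{r>0}+\varphi_z(r)^{3/4}\},$$

and each is at least $c\{e^{-r}1_{r>0}+\varphi_z(r)^{5/4}\}$. Their $\chi^2$ divergence is $O(\epsilon^6)$. The two frontiers differ by $2\epsilon hq/\pi$, so taking $\epsilon=n^{-1/6}$ proves (c). $\square$
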